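# Restart or Extend? The Reliability Exponent of Sequence-based Anytime Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sequence-based anytime controller builds tentative inputs from a state measurement, one prediction step at a time, up to a horizon $\Lambda$. We ask how rarely it can run out of inputs if it may choose between extending a sequence and restarting from a new measurement. The processor availability is assumed to be bounded and driven by an irreducible finite Markov chain, to exceed one calculation per period on average, and to admit arbitrarily long outages. We prove that the smallest rate of missing inputs over all causal algorithms of this type is $e^{-\mathcal E\Lambda+o(\Lambda)}$, where $\mathcal E$ is an explicit series. A threshold rule with three counters comes arbitrarily close to this exponent. We also find the exponent when future availability is known. For independent and identically distributed availability with a small surplus $\varepsilon$ and non-vanishing variance, that exponent is of order $\varepsilon^2$, whereas $\mathcal E$ is of order $\varepsilon^3$. Finally, $\mathcal E$ determines, asymptotically and in the worst case over nonlinear plants with given Lyapunov bounds, the horizon needed to stabilize some positive moment of the Lyapunov function.

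## I. Introduction

A controller that shares its processor with other tasks cannot count on calculating an input in every sampling period. Anytime control adapts the calculation to the resources at hand [6], [7]. For nonlinear plants, Quevedo and Gupta [1] proposed to spend spare processor time on a sequence of tentative future inputs, which is stored for use during outages. Their Algorithm A₁ erases the buffer whenever it begins a sequence. Their Algorithm A₂ overwrites only the entries that it recalculates. Later work treats Markovian availability and disturbances [2], event triggering [3], several control laws [4], and fading channels [5].

Two features characterize the method. The entries of a sequence must be calculated in order, since each needs the state predicted from the preceding one. Moreover, no entry lies $\Lambda$ or more steps beyond its measurement, which limits the effect of disturbances. In [1]–[5], every sequence is also calculated within a single period. With a processor of bounded speed, the buffer is then empty for a fraction of the time that stays bounded away from zero, however large $\Lambda$ is.

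Here we keep the two features, let calculations continue across periods, and ask how rarely the buffer can be empty. The difficulty is that sequences expire. A successor must start from a measurement, and it must recalculate all the times that are already covered before it covers a new one. The controller has to decide when to take this risk without knowing the future availability.

For the processor model in Assumption 1 below, we obtain the following results.

- The optimal miss rate among causal algorithms has the exponent $\mathcal E$ given in (6) (Theorems 1 and 2). It is approached by A₂ with a modified restart rule. A version that needs no knowledge of the processor statistics achieves more than $\mathcal E/2$.
- Keeping old entries is essential. Under any causal restart rule, erasing them as in A₁ gives a miss rate of order at least $1/\Lambda$ (Proposition 1).
- Knowledge of future availability strictly increases the exponent. For a nearly saturated i.i.d. processor, it does so by an unbounded factor (Theorem 3 and Corollary 1).
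- The exponent $\mathcal E$ gives the asymptotically shortest horizon that guarantees stochastic stability in the sense of [1] (Theorem 4).

Outside anytime control, the closest work concerns preemption for age of information [8], [9], where a slow job is dropped in favor of a fresh sample. In [9] that decision depends on the current age, as ours does. Those jobs are useful only once finished, whereas a partial sequence is useful as long as it stays ahead of the plant. Our formulation follows the spirit of fixed-delay error exponents [10] and of scheduling that is optimal in the large deviations sense [11]. The upper bound builds on exponential martingales for queues [12], [13].

Section II states the problem, and Section III gives the algorithm. Sections IV and V prove matching bounds. Section VI studies preview, and Section VII treats stability. Section VIII evaluates the exponents, and Section IX concludes.

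*Notation:* We write $\mathbb N_0=\{0,1,\dots\}$, $|\cdot|$ for the Euclidean norm, and $\operatorname{sp}$ for the spectral radius. Logarithms are natural. The class $\mathscr K_\infty$ consists of the increasing homeomorphisms of $[0,\infty)$. Probability and expectation are denoted by $\mathbf{Pr}$ and $\mathbf E$.

## II. Problem Formulation

Consider the plant
$$x(k+1)=f(x(k),u(k),w(k)),\qquad k\in\mathbb N_0,$$
with an unmeasured disturbance $w$ and a given control law $\kappa$. Put $F(x)\triangleq f(x,\kappa(x),0)$. The *sequence with root $s$* has the entries
$$u_j(s)\triangleq\kappa\big(F^{j-1}(x(s))\big),\qquad j=1,\dots,\Lambda,$$
where $u_j(s)$ is intended for time $s+j-1$. One *iteration* calculates the first missing entry of a sequence, together with the next predicted state. The processor can afford $N(k)$ iterations in period $k$. We use the Markovian model of [1, Sec. VII], with a bound $M$ on $N(k)$ that does not depend on $\Lambda$.

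**Assumption 1.** The processor state $g(k)$ is an irreducible Markov chain on $\{1,\dots,G\}$ with transition matrix $Q$. Given its trajectory, the $N(k)\in\{0,\dots,M\}$ are independent, and $N(k)=l$ with probability $p_{l|g(k)}$. The stationary mean of $N(k)$ satisfies $\bar N>1$. The matrix $\bar Q\triangleq\operatorname{diag}(p_{0|1},\dots,p_{0|G})Q$ is not nilpotent. The processor is independent of $x(0)$, of $w$, and of any randomization used by the controller. □

The condition on $\bar Q$ says that outages of every length can occur. In the i.i.d. case it reads $\mathbf{Pr}\{N(k)=0\}>0$.

Write $S[t,k)\triangleq N(t)+\dots+N(k-1)$. Let $\mathcal F_k$ be generated by $g(0),\dots,g(k)$ and $N(0),\dots,N(k-1)$, together with $x(0)$, all disturbances and all randomization.

**Definition 1.** An *algorithm of horizon $\Lambda$* performs at most $N(k)$ iterations in period $k$, on any sequences with roots $s\le k$. It may also discard a sequence, which resets its length to zero. It then applies either a calculated entry intended for time $k$, or the default input $0$. In the latter case, $k$ is a *miss*. The algorithm is *causal* if its decisions in period $k$ are $\mathcal F_{k+1}$-measurable. □

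A causal algorithm may thus observe the processor state, interleave many sequences, and return to old measurements. Its *miss rate* is
$$\pi\triangleq\limsup_{T\to\infty}\frac1T\sum_{k=0}^{T-1}\mathbf{Pr}\{k\text{ is a miss}\}.$$
We seek the infimum $\pi^\star(\Lambda)$ over all causal algorithms of horizon $\Lambda$.

Let $L_s(k)\le\Lambda$ be the length of sequence $s$ at the beginning of period $k$. A miss at $k$ is unavoidable if $s+L_s(k+1)\le k$ for all $s\le k$.

**Lemma 1.** *Suppose that Assumption 1 holds. Let $c\in\mathbb N_0$ and $J=c+(M+1)G$. There is $\gamma>0$, independent of $t$ and $\Lambda$, such that the event*
$$\mathcal O_t\triangleq\{N(j)=0\text{ for }t+G\le j\le t+J\}$$
*satisfies $\mathbf{Pr}\{\mathcal O_t\mid\mathcal F_t\}\ge\gamma$. For any algorithm, if $\mathcal O_t$ occurs and $s+L_s(t)\le t+c$ for all $s\le t$, then $t+J$ is a miss.*

*Proof.* The graph of $\bar Q$ contains a cycle. With positive probability, the chain reaches this cycle within $G$ steps and then follows it with $N=0$ through time $t+J$. On $\mathcal O_t$, periods $t,\dots,t+J$ provide at most $MG$ iterations, none of them for roots $s\ge t+G$. Hence $s+L_s(t+J+1)\le t+J$ for all $s\le t+J$. ∎

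**Proposition 1.** *Suppose that Assumption 1 holds, and take $\gamma$ from Lemma 1 with $c=M$. Algorithms A₁ and A₂ have $\pi\ge\gamma$ for every $\Lambda$. A causal algorithm that discards all other sequences whenever it begins one has $\pi\ge\gamma/(\Lambda+1)$.*

*Proof.* With A₁ and A₂ all lengths are at most $M$, so Lemma 1 applies at every $t$. For an algorithm of the second kind, it applies at $t=j+1$ whenever a sequence is begun in period $j$. If $k\ge\Lambda$ is not a miss, some sequence was begun in one of the last $\Lambda$ periods. Therefore
$$1-\mathbf{Pr}\{k\text{ is a miss}\}\le\frac1\gamma\sum_{j=k-\Lambda+1}^{k}\mathbf{Pr}\{j+1+J\text{ is a miss}\}.$$
Averaging over $k$ gives $1-\pi\le\Lambda\pi/\gamma$. ∎

## III. Anytime Control with Paced Restarts

Proposition 1 suggests continuing sequences across periods and keeping old entries. A further observation is that a slowly completed sequence is already old when it is finished, so it leaves little cover for its successor. Our algorithm therefore abandons a sequence whose progress falls below a required *pace*. The pace is lowered as the existing cover runs out.

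### A. The Paces

For $\lambda\in\mathbb R$, define
$$P_\lambda\triangleq\operatorname{diag}\Big(\sum_l p_{l|1}e^{-\lambda l},\dots,\sum_l p_{l|G}e^{-\lambda l}\Big)Q,\qquad\Gamma(\lambda)\triangleq-\log\operatorname{sp}(P_\lambda).$$
Let $v_\lambda$ be the right Perron vector of $P_\lambda$, scaled so that its smallest entry is $1$. Then
$$\mathbf E\big\{e^{-\lambda N(k)}v_\lambda(g(k+1))\,\big|\,\mathcal F_k\big\}=e^{-\Gamma(\lambda)}v_\lambda(g(k)).\tag{1}$$
Consequently, $\mathbf E\{e^{-\lambda S[t,t+j)}\mid\mathcal F_t\}$ is within constant factors of $e^{-j\Gamma(\lambda)}$, and $\Gamma$ is concave and nondecreasing.

Since the Perron root is simple, $\Gamma$ is analytic, with $\Gamma(0)=0$ and $\Gamma'(0)=\bar N$. Since $P_\lambda\ge\bar Q$, it is bounded above. It is therefore strictly concave, and $\Gamma'$ decreases from $\bar N$ to $0$ on $[0,\infty)$. The function
$$I(y)\triangleq\max_{\lambda}\{\Gamma(\lambda)-\lambda y\},\qquad0<y<\bar N,\tag{2}$$
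is positive, continuous and strictly decreasing. Its maximizer solves $\Gamma'(\lambda)=y$.

Starting from $y_0=1$, define $\zeta_n$, $\sigma_n$, $\theta_n$ and $y_{n+1}$ by
$$\Gamma'(\zeta_n)=y_n,\qquad\sigma_n=I(y_n)=\Gamma(\zeta_n)-\zeta_ny_n,\tag{3}$$
$$\Gamma(\theta_n)=\sigma_n,\qquad y_{n+1}=\sigma_n/\theta_n.\tag{4}$$
In the terminology of [14], $y_{n+1}$ is the effective capacity of the processor at $\theta_n$. The exponent is
$$d_n\triangleq\sigma_n\Big(\frac1{y_n}-\frac1{y_{n+1}}\Big)=\frac{\sigma_n}{y_n}-\theta_n,\qquad\mathcal E_K\triangleq\sum_{n=0}^{K-1}d_n,\tag{5}$$
$$\mathcal E\triangleq\sum_{n=0}^\infty I(y_n)\Big(\frac1{y_n}-\frac1{y_{n+1}}\Big),\tag{6}$$
with $\mathcal E_0=0$.

**Lemma 2.** *Under Assumption 1, the recursion is well defined, $\sigma_n$ decreases to $0$, and*
$$1=y_0<y_1<\dots<\bar N,\qquad\zeta_0>\theta_0>\zeta_1>\theta_1>\dots>0.$$
*Furthermore,*
$$\mathcal E_1<\mathcal E\le\min\big\{(1-1/\bar N)\,\sigma_0,\ (2-1/\bar N)\,\mathcal E_1\big\}.\tag{7}$$

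*Proof.* If $1\le y_n<\bar N$, then $\zeta_n>0$ and $0<\sigma_n<\Gamma(\zeta_n)$, so $0<\theta_n<\zeta_n$. Strict concavity gives
$$y_n<\Gamma'(\theta_n)<\Gamma(\theta_n)/\theta_n=y_{n+1}<\bar N,$$
and thus $\zeta_{n+1}<\theta_n$. The $\sigma_n$ decrease, so (6) telescopes to at most $(1-1/\bar N)\sigma_0$.

The function $\Gamma(\lambda)-\lambda y_n$ increases on $[0,\zeta_n]$. Hence
$$\sigma_{n+1}\le\Gamma(\zeta_{n+1})-\zeta_{n+1}y_n\le\Gamma(\theta_n)-\theta_ny_n=y_nd_n.$$
This shows that $\sigma_n\to0$ and that $\sigma_1\le\mathcal E_1$. Finally, $\mathcal E-\mathcal E_1\le(1-1/\bar N)\sigma_1$. ∎

### B. Algorithm Description

Fix $K\ge1$. Besides the buffer $b=(b_1,\dots,b_\Lambda)$ and a predicted state $\chi$, the algorithm keeps three counters:

- $L$, the length of the current sequence;
- $a$, the age of its root;
- $r$, the age of the root of the last completed sequence, capped at $\Lambda$.

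The *level* is
$$m(r)\triangleq\max\{n\in\{0,\dots,K-1\}:y_nr\le\Lambda\}.$$

> **Algorithm A₃**
>
> *Step 1:* Set $k\leftarrow0$, $b\leftarrow0$ and $(r,a,L)\leftarrow(\Lambda,0,0)$.
>
> *Step 2:* Set $b\leftarrow(b_2,\dots,b_\Lambda,0)$ and $m\leftarrow m(r)$. If $a=0$, set $\chi\leftarrow x(k)$.
>
> *Step 3:* While the processor is available and $L<\Lambda$, set $b_{L-a+1}\leftarrow\kappa(\chi)$, $\chi\leftarrow f(\chi,b_{L-a+1},0)$ and $L\leftarrow L+1$.
>
> *Step 4:* Apply $u(k)=b_1$.
>
> *Step 5:* If $L=\Lambda$, set $(r,a,L)\leftarrow(a+1,0,0)$ (*complete*).
> Otherwise, if $L<y_m(a+1)$, set $(r,a,L)\leftarrow(\min\{r+1,\Lambda\},0,0)$ (*abandon*).
> Otherwise, set $(r,a,L)\leftarrow(\min\{r+1,\Lambda\},a+1,L)$ (*extend*).
>
> *Step 6:* Set $k\leftarrow k+1$ and go to Step 2.

The value $b_1$ is either already stored or is the first one calculated in the period. It can therefore be output with the same delay as in [1]. For $K=1$ the only pace is $y_0=1$, and no processor statistics are needed.

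### C. Basic Properties

By induction, at the beginning of every period,
$$0\le a<r\le\Lambda,\qquad a\le y_{m(r)}a\le L<\Lambda.\tag{8}$$
In particular, the buffer index in Step 3 is valid. If $r<\Lambda$, the last completed sequence covers the present time. If $L>a$, the current sequence does. Thus
$$k\text{ is a miss}\ \Longrightarrow\ r=\Lambda\text{ and }L=a\text{ at the beginning of period }k.\tag{9}$$

**Example 1.** Let $\Lambda=5$, $K=1$, and let $N(0),\dots,N(4)$ be $2,3,1,0,0$. Algorithm A₁ misses times $3$ and $4$, and A₂ misses time $4$. Algorithm A₃ completes sequence $0$ in period $1$ and applies $u_1(0),u_2(0),u_1(2),u_4(0),u_5(0)$. □

In this example, $u_4(0)$ is applied although $u_3(0)$ was overwritten. Such inconsistency is the reason given in [5] for erasing old entries. The next lemma shows that, under Lipschitz conditions, the usual bound on the prediction error survives it.

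**Assumption 2.** There is $\mu\ge0$ such that, for all arguments,
$$|f(x,u,w)-f(z,u,0)|\le\mu|x-z|+|w|,\qquad|F(x)-F(z)|\le\mu|x-z|.\quad\square$$

**Lemma 3.** *Suppose that A₃ applies an entry of sequence $s$ at time $k$. If $w\equiv0$, then $x(k)=F^{k-s}(x(s))$, so that $u(k)=\kappa(x(k))$. For general $w$, Assumption 2 implies*
$$|x(k)-F^{k-s}(x(s))|\le\sum_{t=s}^{k-1}\mu^{k-1-t}|w(t)|.\tag{10}$$

*Proof.* Let $s(j)$ be the root of the entry applied at time $j$. By (8), each entry is written no later than its intended time. It can be overwritten only from a later root. Hence the roots are nested:
$$s(j)=t\ \Longrightarrow\ \text{no }i\in[t,j]\text{ is a miss, and }s(i)\ge t\text{ for all such }i.\tag{11}$$
The first claim follows from (11) by induction on $k$.

For the second, we use the telescoping argument familiar from numerical integration [15]. For $t\in[s,k]$, put $z_t(t)=x(t)$ and, for $t\le j<k$,
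$$z_t(j+1)=\begin{cases}F(z_t(j)),&s(j)\ge t,\\ f(z_t(j),u(j),0),&s(j)<t.\end{cases}$$
Then $z_k(k)=x(k)$, and $z_s(k)=F^{k-s}(x(s))$ by (11).

If $s(j)=t$, then (11) gives $z_t(j)=F^{j-t}(x(t))$. In that case $u(j)=\kappa(z_t(j))$, and the two rules agree. So $z_t$ obeys the second rule whenever $s(j)\le t$, and the first otherwise.

Since $s(t)\le t$, we obtain $|z_{t+1}(t+1)-z_t(t+1)|\le|w(t)|$. From then on, $z_t$ and $z_{t+1}$ are propagated by the same $\mu$-Lipschitz maps. Summing over $t=s,\dots,k-1$ gives (10). ∎

## IV. Reliability with Algorithm A₃

In this section, constants depend only on the processor and on $K$. We take $\Lambda$ so large that $\Lambda/y_n-\Lambda/y_{n+1}\ge1$ for all $n<K$.

### A. Scores

For $0\le n<K$, define
$$H_n(r)\triangleq\mathcal E_n\Lambda+\sigma_n\Big(\frac\Lambda{y_n}-r\Big)=\mathcal E_{n+1}\Lambda+\sigma_n\Big(\frac\Lambda{y_{n+1}}-r\Big).\tag{12}$$
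The *scores* of a state $(r,a,L)$ of level $m$ are
$$X_m\triangleq H_m(r)+\zeta_m(L-y_ma),$$
$$Y_n\triangleq\mathcal E_{n+1}\Lambda+\theta_n(L-y_{n+1}a),\qquad m\le n<K.$$
Informally, $e^{-X_m}$ measures the risk that the present cover runs out, and $e^{-Y_n}$ measures the risk inherited if the current sequence is completed at level $n$.

The *advanced scores* $\tilde X_m$ and $\tilde Y_n$ of period $k$ are the same functions evaluated at $(r+1,a+1,L+N(k))$. By (3) and (4),
$$\tilde X_m=X_m+\zeta_mN(k)-\Gamma(\zeta_m),\qquad\tilde Y_n=Y_n+\theta_nN(k)-\Gamma(\theta_n).\tag{13}$$
Call a period *exceptional* if a sequence is completed or the level changes.

**Lemma 4.** *Suppose that Assumption 1 holds, and let $c_0=\sigma_0+M\theta_0$.*

1. *After a period that is not exceptional, each score is at least its advanced value.*
2. *After an exceptional period, each score either equals $\mathcal E_K\Lambda$, or is at least the smallest advanced score minus $c_0$.*
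3. *Any $j$ consecutive periods contain at most $K(2+jM/\Lambda)$ exceptional ones.*

*Proof.* Let $(r,a,L)$ be the old state, $m$ its level, and $(r',a',L')$ the new state.

*No completion.* Evaluate the old functions $X_m$ and $Y_n$ at the new state. If the sequence is extended, they are at least their advanced values, because $r'\le r+1$. If it is abandoned, then
$$L+N(k)<y_m(a+1)\le y_{n+1}(a+1).$$
Resetting $a$ and $L$ thus removes negative terms, and the same conclusion holds. This proves claim 1. In both cases $L'\ge y_ma'$.

Suppose that the level also changes. Then $\Lambda/y_m<r'\le\Lambda/y_m+1$, and the new level is $m-1$. By (12),
$$H_m(r')\le\mathcal E_m\Lambda\le H_{m-1}(r')+\sigma_0.$$
Since $\zeta_m<\theta_{m-1}<\zeta_{m-1}$ and $L'-y_{m-1}a'\ge L'-y_ma'\ge0$, we have
$$Y_{m-1}\ge X_m,\qquad X_{m-1}\ge X_m-\sigma_0$$
at the new state. This proves claim 2 in this case.

*Completion.* Now $L+N(k)\le\Lambda+M$, and the new state is $(a+1,0,0)$. Its level $m'$ is at least $m$, because $a+1\le r$. For $m'\le n<K$, (4) and (12) give
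$$\tilde Y_n\le H_n(a+1)+M\theta_0.$$
The new score $X_{m'}$ equals $H_{m'}(a+1)$. For $m'\le n\le K-2$ we have $y_{n+1}(a+1)>\Lambda$, so the new score $Y_n=\mathcal E_{n+1}\Lambda$ exceeds $H_n(a+1)$. The remaining score is $Y_{K-1}=\mathcal E_K\Lambda$. This completes claim 2.

For claim 3, completions are at least $\Lambda/M$ periods apart. Between them the level can only fall, and it does so at most $K-1$ times. ∎

### B. The Miss Probability

**Theorem 1.** *Suppose that Assumption 1 holds, and fix $K\ge1$. There are $C$ and $\Lambda_0$ such that, for $\Lambda\ge\Lambda_0$ and $t\le k$, Algorithm A₃ satisfies*
$$\mathbf{Pr}\{k\text{ is a miss}\mid\mathcal F_t\}\le C\big(e^{-\mathcal E_K\Lambda}+e^{\sigma_0\Lambda-(k-t)/\Lambda}\big).\tag{14}$$
*In particular, its miss rate is at most $Ce^{-\mathcal E_K\Lambda}$.*

*Proof.* For $\beta\in[1/2,1)$, use the scores at the beginning of period $k$ to define
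$$W(k)\triangleq v_{\beta\zeta_m}(g(k))\,e^{-\beta X_m}+\sum_{n=m}^{K-1}v_{\beta\theta_n}(g(k))\,e^{-\beta Y_n}.$$
By (9), a miss at $k$ implies $m=0$ and $X_0=0$, and hence $W(k)\ge1$. It suffices to bound $\mathbf E\{W(k)\mid\mathcal F_t\}$.

Define $R(k)>0$ by requiring $R(k)W(k)$ to be the same sum, formed with the advanced scores and with $g(k+1)$. By (1) and (13), conditional expectation given $\mathcal F_k$ multiplies the term with parameter $\lambda\in\{\zeta_m,\theta_n\}$ by $e^{\beta\Gamma(\lambda)-\Gamma(\beta\lambda)}$. Concavity in $\beta$ gives
$$\Gamma(\beta\lambda)-\beta\Gamma(\lambda)\ge(1-\beta)\big(2\Gamma(\lambda/2)-\Gamma(\lambda)\big)\ge c_1(1-\beta),$$
where $c_1>0$ by strict concavity, since only finitely many $\lambda$ occur. Thus
$$\mathbf E\{R(k)\mid\mathcal F_k\}\le e^{-c_1(1-\beta)}.\tag{15}$$

Let $\bar v$ bound the entries of $v_\lambda$ for $0\le\lambda\le\zeta_0$, and put $C_1=(K+1)\bar ve^{c_0}$. Let $\xi(k)$ be the indicator that period $k$ is exceptional. Claims 1 and 2 of Lemma 4 yield
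$$W(k+1)\le C_1^{\xi(k)}\big(R(k)W(k)+\xi(k)e^{-\beta\mathcal E_K\Lambda}\big).$$
Iterate this inequality and use claim 3. With $c_2=KM\log C_1$, we obtain
$$W(k)\le C_1^{2K+1}\bigg(W(t)\prod_{j=t}^{k-1}\big(e^{c_2/\Lambda}R(j)\big)+e^{-\beta\mathcal E_K\Lambda}\sum_{i=t}^{k-1}\xi(i)\prod_{j=i+1}^{k-1}\big(e^{c_2/\Lambda}R(j)\big)\bigg).$$

Choose $1-\beta=(c_2+1)/(c_1\Lambda)$, which is admissible for large $\Lambda$. Since $\xi(i)$ and $R(i)$ are $\mathcal F_{i+1}$-measurable, (15) gives
$$\mathbf E\{W(k)\mid\mathcal F_t\}\le C_1^{2K+1}\bigg(W(t)e^{-(k-t)/\Lambda}+e^{-\beta\mathcal E_K\Lambda}\,\mathbf E\Big\{\sum_{i=t}^{k-1}\xi(i)e^{-(k-1-i)/\Lambda}\,\Big|\,\mathcal F_t\Big\}\bigg).$$
Applying claim 3 to groups of $\Lambda$ periods bounds the last sum by $K(2+M)/(1-e^{-1})$. By the choice of $\beta$, the factor $e^{-\beta\mathcal E_K\Lambda}$ is a constant multiple of $e^{-\mathcal E_K\Lambda}$. Finally, (8) shows that every score is at least $-\sigma_0\Lambda$, so $W(t)\le(K+1)\bar ve^{\sigma_0\Lambda}$. This proves (14). ∎

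By (7), the version with $K=1$ already guarantees an exponent larger than $\mathcal E/2$ for every processor satisfying Assumption 1.

## V. Optimality among Causal Algorithms

We now show that no amount of memory or interleaving improves on $\mathcal E$. The proof constructs a pattern of slow service that reacts to the decisions of the algorithm. We say that a block of periods $[t,t+B)$ *respects the quota* $y$ if $S[t,t+B)\le yB$.

**Lemma 5.** *Suppose that Assumption 1 holds. Given $\eta>0$ and finitely many quotas in $[1,\bar N)$, there is $B$ such that, for each of these quotas $y$ and all $t$,*
$$\mathbf{Pr}\{S[t,t+B)\le yB\mid\mathcal F_t\}\ge e^{-B(I(y)+\eta)}.$$

*Proof.* For each initial processor state, (1) shows that $B^{-1}\log\mathbf E\{e^{-\lambda S[0,B)}\}\to-\Gamma(\lambda)$. This limit is finite and differentiable on $\mathbb R$. By the Gärtner–Ellis theorem [16, Thm. 2.3.6], $S[0,B)/B$ satisfies a large deviation principle, whose rate function agrees with (2) on $(0,\bar N)$. Apply the lower bound to the open set $(-\infty,y)$, and use the continuity of $I$. There are only finitely many states and quotas. ∎

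**Theorem 2.** *Suppose that Assumption 1 holds. For every $\varepsilon>0$ there is $\Lambda_0$ such that, for $\Lambda\ge\Lambda_0$, every causal algorithm of horizon $\Lambda$ satisfies*
$$\liminf_{T\to\infty}\frac1T\,\#\{k<T:k\text{ is a miss}\}\ge e^{-(\mathcal E+\varepsilon)\Lambda}\quad\text{almost surely}.\tag{16}$$
*Consequently,*
$$\lim_{\Lambda\to\infty}-\frac1\Lambda\log\pi^\star(\Lambda)=\mathcal E.\tag{17}$$

*Proof.* Choose $K\ge1$ with $\sigma_K\le\varepsilon/3$, and let $\eta=\varepsilon/(3K+3)$. Put $\hat y_n=\Gamma'(\theta_n)$, so that
$$y_n<\hat y_n<\bar N\le M,\qquad I(\hat y_n)=\sigma_n-\theta_n\hat y_n.\tag{18}$$
Take $B$ from Lemma 5 for the quotas $y_0,\dots,y_K$ and $\hat y_0,\dots,\hat y_{K-1}$. Call a time $t$ *$n$-depleted* if
$$L_s(t)\le y_n(t-s)+3MB\quad\text{for all }s\le t.$$

Starting at an arbitrary time $\tau$, we assign quotas to successive blocks, using only the past. A block with quota $y$ has *cost* $BI(y)$. The construction runs through phases $K,K-1,\dots,0$, and it fails as soon as a quota is violated. We show that, if it does not fail, phase $n$ lasts at most $\lceil\Lambda/B\rceil$ blocks and ends at an $n$-depleted time.

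*Phase $K$.* Assign the quota $y_K$ to $\lceil\Lambda/B\rceil$ blocks, ending at time $t$. If $t-s\ge\Lambda$, then $L_s(t)\le\Lambda\le y_K(t-s)$. Otherwise the quotas give $L_s(t)\le y_K(t-s+B)$. Thus $t$ is $K$-depleted. The cost is at most $\sigma_K(\Lambda+B)$.

*Phase $n<K$.* This phase starts at an $(n+1)$-depleted time $t_0$. Call the roots $s\le t_0$ *old* and the others *new*. At a block boundary $t$, let $D(t)$ be the number of iterations spent on old roots during $[t_0,t)$. Let $Z(t)$ be $\hat y_nB$ times the number of blocks in $[t_0,t)$ with quota $\hat y_n$.

The next block receives the quota $\hat y_n$ if $D(t)>Z(t)$, and $y_n$ otherwise. The phase ends at the first boundary $t_1\ge t_0$ at which
$$L_s(t_1)\le y_n(t_1-s)\quad\text{for all old }s.$$
As lengths are at most $\Lambda$, this takes at most $\lceil\Lambda/B\rceil$ blocks.

During a block with quota $\hat y_n$, the difference $D-Z$ starts positive and changes by an amount in $[-MB,0]$. During a block with quota $y_n$, it starts nonpositive and changes by an amount in $[0,MB]$. Therefore, at all boundaries,
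$$|D(t)-Z(t)|\le MB.\tag{19}$$

Between boundaries $t'\le t$, the processor supplies at most $Z(t)-Z(t')+y_n(t-t')$ iterations. By (19), at most $y_n(t-t')+2MB$ of them go to new roots. For a new root $s\le t_1$, take $t=t_1$ and let $t'$ be the last boundary not after $s$. This gives $L_s(t_1)\le y_n(t_1-s)+3MB$. Hence $t_1$ is $n$-depleted.

*Cost of phase $n$.* If $t_1=t_0$, the cost is zero. Otherwise let $t=t_1-B$. Some old root $s$ satisfies
$$y_n(t-s)<L_s(t)\le\Lambda.\tag{20}$$
Using (19) and the depletion at $t_0$, we find
$$Z(t)\ge L_s(t)-L_s(t_0)-MB\ge L_s(t)-y_{n+1}(t_0-s)-4MB.$$
By (18), the cost accumulated in $[t_0,t)$ is $\sigma_n(t-t_0)-\theta_nZ(t)$. Since $\theta_ny_{n+1}=\sigma_n$, this is at most
$$\sigma_n(t-s)-\theta_nL_s(t)+4MB\theta_n\le\Big(\frac{\sigma_n}{y_n}-\theta_n\Big)L_s(t)+4MB\theta_n\le d_n\Lambda+4MB\theta_n,$$
where we used (20) and (5). The last block adds at most $\sigma_nB$.

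*Probability of success.* A successful construction lasts at most $(K+1)(\Lambda+B)$ periods. Its total cost is at most $(\mathcal E_K+\sigma_K)\Lambda+O(1)$, with a constant independent of $\Lambda$, $\tau$ and the algorithm.

Form the product, over the blocks used so far, of
$$\mathbf 1\{\text{the block respects its quota }y\}\,e^{B(I(y)+\eta)},$$
and freeze it when the construction ends. By causality, each quota is measurable at the start of its block. Lemma 5 therefore makes this product a submartingale with initial value $1$ and a bounded number of steps.

Its final value is zero on failure, and at most $\exp((\mathcal E+2\varepsilon/3)\Lambda+O(1))$ on success. The conditional probability of success given $\mathcal F_\tau$ is thus at least the reciprocal of this bound.

On success we have reached a $0$-depleted stopping time, and Lemma 1 applies with $c=3MB$. So every window of $(K+1)(\Lambda+B)+J+1$ periods contains a miss with conditional probability at least
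$$\gamma\exp\big(-(\mathcal E+2\varepsilon/3)\Lambda-O(1)\big).$$
The strong law for bounded martingale differences, applied to consecutive windows, gives (16) for large $\Lambda$.

By Fatou's lemma, (16) also bounds $\pi^\star(\Lambda)$ from below. Together with Theorem 1 and $\mathcal E_K\to\mathcal E$, this proves (17). ∎

## VI. Reliability with Preview

The algorithms of [1] need no advance knowledge of the processor availability. We can now quantify what such knowledge would be worth. Let $\pi^\circ(\Lambda)$ be the infimum of the miss rate over all algorithms of horizon $\Lambda$, causal or not.

**Theorem 3.** *Under Assumption 1,*
$$\lim_{\Lambda\to\infty}-\frac1\Lambda\log\pi^\circ(\Lambda)=\sigma_0=I(1).$$
*This exponent is attained when $N(k),\dots,N(k+\Lambda-1)$ are known at time $k$.*

*Proof.* Call $s$ *safe* if $S[s,s+j)\ge j$ for $j=1,\dots,\Lambda$. Begin a new sequence at every safe time, and otherwise extend the current one as far as possible. If the last safe time $s\le k$ satisfies $k-s<\Lambda$, then $L_s(k+1)\ge k-s+1$, so $k$ is covered.

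A miss at $k\ge\Lambda$ therefore means that none of the times $s_0=k-\Lambda+1,\dots,k$ is safe. Each of them begins an interval of length at most $\Lambda$ that contains fewer iterations than periods. Concatenate such intervals from $s_0$ until they pass $k$. We obtain $S[s_0,s_0+j)<j$ for some $j\ge\Lambda$.

By (1) with $\lambda=\zeta_0$ and Markov's inequality, this event has probability at most $Ce^{-\sigma_0j}$ for each $j$. Summing over $j\ge\Lambda$ bounds the miss probability by a constant times $e^{-\sigma_0\Lambda}$.

Conversely, take $B$ from Lemma 5 for the quota $1$ and any $\eta>0$. If $\lceil\Lambda/B\rceil$ consecutive blocks respect this quota, they end at a $0$-depleted time, whatever the algorithm does. If the outage of Lemma 1 follows, there is a miss. Both events concern only the processor. Hence every sufficiently late time is a miss with probability at least $\gamma e^{-(\Lambda+B)(\sigma_0+\eta)}$. ∎

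By (7), preview multiplies the exponent by at least $\bar N/(\bar N-1)$. This factor is asymptotically exact for a nearly saturated i.i.d. processor.

**Corollary 1.** *Consider i.i.d. processors satisfying Assumption 1 with a common bound $M$. Suppose that $\bar N=1+\varepsilon$ and that the variance of $N(k)$ tends to $\nu>0$ as $\varepsilon\downarrow0$. Then*
$$\sigma_0\sim\frac{\varepsilon^2}{2\nu},\qquad\mathcal E\sim\mathcal E_1\sim\frac{\varepsilon^3}{2\nu}.$$

*Proof.* We have $\Gamma'(0)=1+\varepsilon$ and $\Gamma''(0)\to-\nu$, and $\Gamma'''$ is bounded in terms of $M$ alone. Thus $\zeta_0\sim\varepsilon/\nu$ and $\sigma_0\sim\varepsilon^2/(2\nu)$. Since $\theta_0\le\sigma_0$, it follows that $y_1=\Gamma(\theta_0)/\theta_0=1+\varepsilon-O(\varepsilon^2)$. Now use
$$\sigma_0(1-1/y_1)=\mathcal E_1\le\mathcal E\le\sigma_0(1-1/\bar N).\qquad∎$$

## VII. Stochastic Stability

As in [1], the loop is *stochastically stable* if $\sum_k\mathbf E\{\varphi(|x(k)|)\}<\infty$ for some $\varphi\in\mathscr K_\infty$. We use the Lyapunov bounds of [1], without its restriction relating $\alpha$ to the outage probability.

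**Assumption 3.** There are a function $V$, functions $\varphi_1,\varphi_2\in\mathscr K_\infty$, and constants $0<\rho<1<\alpha$ such that $\mathbf E\{\varphi_2(|x(0)|)\}<\infty$ and, for all $x$,
$$\varphi_1(|x|)\le V(x)\le\varphi_2(|x|),\qquad V(F(x))\le\rho V(x),\qquad V(f(x,0,0))\le\alpha V(x).\quad\square$$

Growth and contraction balance when the fraction of misses is
$$\pi_c\triangleq\frac{\log(1/\rho)}{\log(\alpha/\rho)}.$$

**Theorem 4.** *Suppose that Assumption 1 holds, and let $\varepsilon>0$. There are $K$ and $\Lambda_0$, depending only on $\varepsilon$ and the processor, such that the following hold for $\Lambda\ge\Lambda_0$.*

1. *Suppose that Assumption 3 holds, that $\pi_c\ge e^{-(\mathcal E-\varepsilon)\Lambda}$, and that A₃ is used. There is $q\in(0,1]$ such that the undisturbed loop is stochastically stable with $\varphi=\varphi_1^q$. If also Assumption 2 holds, $V$ is Lipschitz and $|w(k)|\le\bar w$, then there are $C<\infty$ and $\delta\in(0,1)$, independent of $x(0)$ and $\bar w$, such that*
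$$\mathbf E\{\varphi_1(|x(k)|)^q\}\le C\big(\delta^k\,\mathbf E\{\varphi_2(|x(0)|)^q\}+\bar w^q\big).\tag{21}$$
2. *Suppose that $\pi_c\le e^{-(\mathcal E+\varepsilon)\Lambda}$. The scalar plant $x(k+1)=\alpha x(k)+u(k)$, with $\kappa(x)=(\rho-\alpha)x$ and $x(0)=1$, satisfies Assumption 3. Under every causal algorithm of horizon $\Lambda$, its state tends to infinity almost surely.*

*Proof.* Let $\phi(k)=\alpha$ at a miss and $\phi(k)=\rho$ otherwise. For $T\ge1$,
$$\Sigma_t\triangleq\sum_{k=t}^{t+T-1}\log\phi(k)=\log(\alpha/\rho)\,\big(\#\{\text{misses in }[t,t+T)\}-\pi_cT\big).\tag{22}$$

*Claim 1.* In both cases considered, there is $C_2$ such that
$$V(x(k+1))\le\phi(k)V(x(k))+C_2\bar w.\tag{23}$$
For $\bar w=0$, this follows from the first part of Lemma 3. With disturbances, it is immediate at a miss. At any other time, $u(k)=\kappa(\hat x)$ for a predicted state $\hat x$ with $|x(k)-\hat x|\le\bar w\sum_{j<\Lambda}\mu^j$, by (10). Then $|x(k+1)-F(\hat x)|\le\mu|x(k)-\hat x|+\bar w$, and the Lipschitz property of $V$ gives (23).

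Choose $K$ with $\mathcal E_K>\mathcal E-\varepsilon$. For large $\Lambda$, the first term in (14) is smaller than $e^{-(\mathcal E-\varepsilon)\Lambda}\le\pi_c$. The second term is summable in $k$. By (22), we can therefore fix $T$ such that $\mathbf E\{\Sigma_t\mid\mathcal F_t\}\le-1$ for all $t$.

Let $c\ge1$ be a deterministic bound on $|\Sigma_t|$, and put $q=1/(2c^2)$. Since $e^z\le1+z+z^2$ for $|z|\le1$, we have $\mathbf E\{e^{q\Sigma_t}\mid\mathcal F_t\}\le1-q/2$. Iterating (23) and using the subadditivity of $z\mapsto z^q$ gives
$$\mathbf E\{V(x(t+T))^q\}\le(1-q/2)\,\mathbf E\{V(x(t))^q\}+C_3\bar w^q.$$
This proves (21) at multiples of $T$, and (23) covers the times in between. For $\bar w=0$ the bound is summable.

*Claim 2.* Assumption 3 holds with $V(x)=|x|$. We show by induction that $x(k+1)\ge\phi(k)x(k)>0$. This is clear at a miss. If an entry with root $s$ is applied, the induction hypothesis gives $\rho^{k-s}x(s)\le x(k)$, so
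$$x(k+1)=\alpha x(k)-(\alpha-\rho)\rho^{k-s}x(s)\ge\rho x(k).$$
By Theorem 2 with $\varepsilon/2$, the lower frequency of misses exceeds $\pi_c$ almost surely. Equation (22) with $t=0$ and $T\to\infty$ gives the claim. ∎

Hence, as $\pi_c\to0$, the shortest horizon at which a causal algorithm can guarantee stochastic stability for all undisturbed plants satisfying Assumption 3 is
$$\big(1+o(1)\big)\,\frac{\log(1/\pi_c)}{\mathcal E}.$$

**Remark 1.** The power $q$ may be small. The definition in [1] permits this, although the proofs there give $q=1$ under stronger hypotheses. At the present level of generality, $q=1$ is impossible. For an i.i.d. processor with outage probability $p_0$, an initial outage alone gives $\mathbf E\{x(k)^q\}\ge(p_0\alpha^q)^k$ for the scalar plant above. □

## VIII. Numerical Examples

We evaluate (3)–(6) for three i.i.d. processors, writing $p_l=\mathbf{Pr}\{N(k)=l\}$. The first two are those of [1, Sec. VIII], with execution times $\tau=0.3$ and $\tau=0.23$. The third is bursty.

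For comparison, A₂ misses time $k$ exactly when $N(k-j)\le j$ for all $0\le j\le k$. Its miss rate is thus $\prod_{j=0}^{M-1}\mathbf{Pr}\{N\le j\}$ for every $\Lambda\ge M$. The table contains rounded values of the formulas, not simulation results.

| Processor | $\bar N$ | Miss rate of A₂ | $y_1$ | $\mathcal E_1$ | $\mathcal E$ | $\sigma_0$ |
|---|---|---|---|---|---|---|
| $p_0=p_1=p_2=0.3$, $p_3=0.1$ | 1.2 | 0.162 | 1.19 | 0.0034 | 0.0034 | 0.021 |
| $p_0=\dots=p_3=0.23$, $p_4=0.08$ | 1.7 | 0.067 | 1.62 | 0.062 | 0.062 | 0.161 |
| $p_0=p_{10}=0.5$ | 5 | 0.00098 | 3.85 | 0.272 | 0.274 | 0.368 |

In all three cases, $\mathcal E_1$ is within one percent of $\mathcal E$. So the rule that restarts only when a sequence is complete or has fallen behind the plant leaves little for any causal algorithm to gain. Preview matters much more. For the first processor, a causal controller asymptotically needs about six times the horizon of a controller with preview to reach the same miss rate.

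## IX. Conclusions

For bounded Markov-modulated processors with spare average capacity and arbitrarily long outages, we determined the optimal exponent at which the miss rate of sequence-based anytime control decays with the horizon, both with and without preview. The causal exponent is approached by keeping old entries, as Algorithm A₂ of [1] does, and restarting according to a pace that depends on the remaining cover.

The lower bounds concern algorithms that obtain their inputs by step-by-step prediction, as in Definition 1. They do not cover controllers that exploit closed-form predictions for special plants. Open questions include the subexponential factor in $\pi^\star(\Lambda)$, the exponent when the preview is a fraction of the horizon, and iteration times that depend on the plant state.
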